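# The Price of Stability for Distillation Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box model is often explained by distilling it into a decision tree. Such a tree should be small, close to the black box, and nearly the same whenever the distillation is repeated. We determine how far these demands can be met together for an arbitrary bounded black box. Take any procedure that samples the black box and returns a tree with at most $S$ leaves. Add its excess squared error over the best $L$-leaf tree to the expected distance between two independent runs. For $p$ uniform covariates and $L\le S\le L^{p/4}$, we prove that the minimax value of this sum has exact order $\log L/\log S$. The lower bound holds for every pseudo sample size, including sizes chosen by sequential tests. Hence, in high dimension, a stable tree that comes within $\varepsilon$ of the best $L$-leaf tree needs $L^{\Theta(1/\varepsilon)}$ leaves. We attain the bound with a single tree that is Lipschitz in the black box and converges at rate $n^{-1/2}$ uniformly over all black boxes, with no uniqueness assumption on the splits. The construction also yields a stable version of CART that runs in polynomial time.

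**Keywords:** Knowledge distillation, Decision tree, Stability, Minimax bound, Fixed point.

## 1 Introduction

Knowledge distillation replaces a complex teacher model by a simple student trained on the teacher's predictions (Hinton et al., 2015). When the student is a decision tree, its rules can be read as an explanation of the teacher. Trees are unstable, however, and an explanation that changes from run to run is hard to trust. Breiman (1996) stabilized procedures by averaging and asked whether CART also has a more stable single-tree version. Bertsimas and Digalakis (2023) returned to this question and measured a trade-off between stability and accuracy empirically. Bénard et al. (2020) proposed that an interpretable model must be simple, stable and predictive.

Distillation appears to offer all three properties, because the teacher supplies unlimited pseudo data. Zhou et al. (2018) and Zhou et al. (2022) enlarge the pseudo sample until a test separates the leading candidates. Lu and Lee (2022) call the student a distillation decision tree (DDT) and study its convergence when every node has a unique optimal split. They also note that a split oscillates when the optimum is not unique. These guarantees depend on gaps between competing splits, over which the user of a black box has no control. Eaton et al. (2026) avoid such gaps. They bound the disagreement of two nearly optimal regression trees by the gain from doubling the depth, which gives disagreement of order $\varepsilon$ at some instance-dependent depth of at most $2^{1/\varepsilon}$.

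Obstructions are known in neighboring problems. Kainen et al. (2001) rule out continuous near-best approximation from a nontrivial finite union of subspaces. Chase et al. (2023) and Hopkins et al. (2025) use topological theorems to limit reproducible classification without shared randomness. None of these results tells us how large a stable tree must be when it may have more leaves than the tree it competes with.

We answer that question. Let the regret be the excess squared error over the best tree with $L$ leaves, and let the instability be the expected distance between two independent runs. Theorem 3.5 shows that

$$
\inf_{\text{procedures with at most }S\text{ leaves}}\ \sup_{\text{teachers}}\ (\text{regret}+\text{instability})\ \asymp\ \frac{\log L}{\log S},\qquad L\le S\le L^{p/4},
$$

with absolute constants. The distance may compare either predictions or partitions. Merging $K$ trees with $L$ leaves into one tree can take $L^K$ leaves. Breiman's question therefore has a two-sided answer in this setting. A stable single tree exists, but to guarantee regret of order $1/K$ it must be as large as a merged forest of order $K$ trees.

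We also identify the cause. Up to a polynomial factor in the number of leaves, the relative loss of accuracy caused by stability equals the worst-case error of compressing a forest into one tree, measured against the variance within the forest (Theorems 3.4 and 4.3).

Section 2 sets up the problem. Section 3 gives the lower bounds and the main theorem. Section 4 constructs stable trees. Section 5 works out three cases, and Section 6 discusses the scope of the results. All proofs are in Appendix A.

## 2 Distillation Decision Trees

### 2.1 Decision Trees

Let $\mu$ be the uniform distribution on $[0,1)^p$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\|\cdot\|_1$ for the $L^1$ norm. The fractional part of $t$ is $\{t\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

A tree partitions $[0,1)^p$ into nonempty boxes by recursive splits $x_j<t$ and assigns a value in $[-1,1]$ to each leaf. Let $\mathcal T_S$ be the set of trees with at most $S$ leaves. The average of $k$ trees in $\mathcal T_L$ belongs to $\mathcal T_{L^k}$: graft the second tree onto every leaf of the first, and continue. Throughout,

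$$2\le L\le S,\qquad K=\log S/\log L .$$

### 2.2 The Distillation Process

- **Teacher model.** A teacher is any measurable $f:[0,1)^p\to[-1,1]$. A binary classifier takes the values $\pm1$. For such a teacher, squared error at the leaf means is proportional to Gini impurity.
- **Pseudo data.** The teacher is evaluated without noise at random query points.
- **Student model.** The student is a tree in $\mathcal T_S$.
- **Benchmark.** The student is compared with $\operatorname{opt}_L(f)=\inf_{h\in\mathcal T_L}\|f-h\|^2$, which is at most 1.

**Definition 2.1 (Distiller).** A distiller is a measurable randomized procedure that queries the teacher at points $X_1,X_2,\dots$ and returns a tree. Queries and stopping may depend on all earlier answers. For every teacher, we require that

(a) the procedure stops with probability one;

(b) for each $i$ and each set $A$ with $\mu(A)=0$, the probability that the $i$th query is made and lies in $A$ is zero.

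There is no limit on sample size or computation. The definition covers greedy and optimal trees fitted to random pseudo data. It also covers the repeated node-wise sampling of Lu and Lee (2022) and every sequential testing scheme that terminates.

### 2.3 Measures of Accuracy and Stability

We use two distances between trees:

$$
d_{\rm pred}(T,T')=\|T-T'\|_1,\qquad d_{\rm str}(T,T')=1-\max\sum_{(A,A')}\mu(A\cap A').
$$

The maximum is over one-to-one matchings of some leaves of $T$ with some leaves of $T'$. Both distances satisfy the triangle inequality. If two trees have the same shape and splitting variables, then $d_{\rm str}$ is at most the sum of the differences between their thresholds. Stability of both variables and thresholds thus implies stability in $d_{\rm str}$. **Every statement below holds for either choice $d\in\{d_{\rm pred},d_{\rm str}\}$.**

**Definition 2.2 (Regret and instability).** Let $T,T'$ be the outputs of two independent runs on the teacher $f$. Set

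$$
\operatorname{Reg}(f)=\big(\mathbb E\|f-T\|^2-\operatorname{opt}_L(f)\big)_+,\qquad \Delta(f)=\mathbb E\,d(T,T').
$$

A sequence of distillers is *uniformly stable* if $\sup_f\Delta(f)\to0$.

## 3 The Price of Stability

### 3.1 An Opposing Teacher

**Definition 3.1 (Compression ratio).** A forest is a finitely supported probability distribution $\lambda$ on $\mathcal T_L$. Its mean and variance are

$$g=\sum_h\lambda(h)h,\qquad v=\sum_h\lambda(h)\|h-g\|^2 .$$

The compression ratio is

$$
\kappa(L,S)=\sup_{\lambda:\,v>0}\ \frac{\inf_{T\in\mathcal T_S}\|g-T\|^2}{v}.
$$

The idea of the lower bound is to move the teacher away from $g$ in the direction opposite to the student's deviation from $g$. The deviations of the trees in the forest cancel on average, so the move does not work against them as a group. It does work against a student whose deviation is reproducible. The student reacts to any change of teacher, so a fixed point is needed.

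**Lemma 3.2 (Opposing teacher).** *Let a forest have mean $g$ and variance $v$. Let $T\mapsto\psi(T)$ map $\mathcal T_S$ to functions, continuously from $L^1$ to $L^1$. Suppose that, for all $T\in\mathcal T_S$,*

$$
|g|+|\psi(T)|\le1,\qquad \|\psi(T)\|\le b,\qquad 2\langle\psi(T),T-g\rangle+\|T-g\|^2\ge a .
$$

*Then, for every distiller with values in $\mathcal T_S$ and every $\eta>0$, there is a teacher $F$, piecewise constant on finitely many boxes, such that*

$$
\mathbb E\|F-T\|^2-\operatorname{opt}_L(F)+12\Delta(F)\ge a-v-\eta, \tag{1}
$$

$$
\operatorname{opt}_L(F)\le b^2+v+\eta. \tag{2}
$$

*If only (1) is required, $F$ can be a binary classifier. The same conclusions hold, with $\Delta=0$, for every deterministic rule $f\mapsto T_f\in\mathcal T_S$ that is continuous from $L^1$ to $d$.*

The proof is in Appendix A.1.

The next lemma supplies a forest that is hard to compress. Entropy arguments against trees for additive functions were used earlier by Tan et al. (2022).

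**Lemma 3.3 (An incompressible forest).** *Let $L$ be even, $m\le p$, and $Z(x)=\sum_{j=1}^m(-1)^{\lfloor Lx_j\rfloor}$. If $R$ is a real function that is constant on the leaves of a tree in $\mathcal T_S$, then*

$$\|Z-R\|^2\ge m-K .$$

*If also $m\ge2K$, then $\|Z-R\|_1\ge\sqrt m/10$.*

The proof is in Appendix A.2.

### 3.2 Relative and Absolute Loss of Accuracy

**Theorem 3.4 (Relative price of stability).**

1. *If $1\le\alpha<1+\kappa(L,S)$, there is $\gamma>0$ such that every distiller with values in $\mathcal T_S$ has a teacher $f$ with*
$$\mathbb E\|f-T\|^2+12\Delta(f)\ge\alpha\operatorname{opt}_L(f)+\gamma .$$
2. *We have $\kappa(L,S)\le1/\lfloor K\rfloor$. If $L$ is even, then*
$$\kappa(L,S)\ge\frac{m-K}{m(m-1)}\quad\text{for every integer }2\le m\le p.$$
*In particular, $\kappa(L,S)\ge1/(4K)$ when $L$ is even and $p\ge2K$.*

The proof is in Appendix A.3. The constant $\gamma$ does not depend on the distiller, so more pseudo data cannot reduce it.

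**Theorem 3.5 (Minimax price of stability).** *There are absolute constants $c,C>0$ such that, whenever $2\le L\le S\le L^{p/4}$,*

$$
c\,\frac{\log L}{\log S}\ \le\ \inf\ \sup_f\ \big(\operatorname{Reg}(f)+\Delta(f)\big)\ \le\ C\,\frac{\log L}{\log S}. \tag{3}
$$

*The infimum is over distillers with values in $\mathcal T_S$. The lower bound holds even if the teachers are restricted to binary classifiers. The upper bound is achieved by a uniformly stable sequence that uses independent uniform pseudo samples.*

The proof is in Appendix A.7. Some upper restriction on $S$ is necessary, since a student that can afford a fine grid in all $p$ covariates need not choose its splits at all.

## 4 Algorithms for Stable Distillation

We first build a forest with few trees whose weights vary continuously with the teacher. We then convert it into a single tree.

### 4.1 A Stable Forest (Algorithm 1)

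Fix $\gamma\in(0,1/2]$ and put $q=\lceil8L/\gamma\rceil$. Let $H\subset\mathcal T_L$ consist of the trees whose thresholds and values are multiples of $1/q$. Then $|H|\le(12pq^2)^L$. Rounding the thresholds of a tree changes it on a set of measure at most $L/q$, and rounding its values changes it by at most $1/q$. Hence

$$
\min_{h\in H}\|f-h\|^2\le\operatorname{opt}_L(f)+\gamma. \tag{4}
$$

The algorithms see only a vector $z\in\mathbb R^H$. Its population and sample versions are

$$
z_f(h)=\langle f,h\rangle,\qquad \hat z(h)=\frac1n\sum_{i=1}^nf(X_i)h(X_i),
$$

where the $X_i$ are independent and uniform. The score of $h$ is $\ell(h)=\|h\|^2-2z(h)$. At $z=z_f$ it equals $\|f-h\|^2-\|f\|^2$.

A *search* starts from the zero tree and repeatedly replaces the current tree by a member of a candidate list in $H$. We use two searches.

- **Exhaustive search** has one step, and its list is $H$.
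- **Greedy search** has $L-1$ steps. Its list contains all ways of splitting one leaf and assigning two new values. This is best-first CART (Breiman et al., 1984) on the grid.

A *$\gamma$-run* for $f$ chooses, at each step, a candidate whose squared error is within $\gamma$ of the smallest on the list.

> **Algorithm 1: Stable forest**
>
> **Data:** $z\in\mathbb R^H$ and a fixed table of numbers $\xi_{r,t,i}\ge0$.
>
> **Result:** A forest $\lambda(z)$.
>
> 1. For $r=1,\dots,M$, run the search. At step $t$, with list $c_1,c_2,\dots$, choose the $c_i$ that minimizes $\ell(c_i)-\xi_{r,t,i}$, breaking ties by position.
> 2. Define the margin of that step as the smaller of two numbers: the winner's lead over the runner-up in perturbed score, and $\gamma-\ell(c_i)+\min_j\ell(c_j)$.
> 3. Let $h_r$ be the final tree of run $r$, and let $w_r$ be the positive part of its smallest margin.
> 4. Give $h_r$ the weight $w_r/\sum_sw_s$. If all $w_r$ vanish, return the zero tree.

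A run loses all its weight before it changes any decision. This removes split oscillation, provided that the runs never lose their weight all at once. We show that one table of polynomially many runs ensures this for all teachers. The proof combines exponential perturbations (Kalai and Vempala, 2005) with the weak regularity argument of Frieze and Kannan (1999).

**Lemma 4.1 (Stable forest).** *For either search, there are a table and a number $B\le(L\log(2p)/\gamma)^C$ with the following properties. The forest $\lambda(z)$ always has at most $B$ trees. For every teacher $f$, each tree of $\lambda(z_f)$ is the output of a $\gamma$-run, and*

$$
\|\lambda(z)-\lambda(z_f)\|_1\le B\|z-z_f\|_\infty\quad\text{for all }z\in\mathbb R^H. \tag{5}
$$

The proof is in Appendix A.4. The table is a constant of the algorithm, and the guarantee covers teachers chosen with knowledge of it. For exhaustive search, screening the covariates removes the dependence on $p$.

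**Lemma 4.2 (Dimension-free forest).** *There are $B\le(L/\gamma)^C$ and a map $z\mapsto\lambda(z)$ to forests of at most $B$ trees in $H$ such that, for every teacher $f$, inequality (5) holds and each tree of $\lambda(z_f)$ has squared error at most $\operatorname{opt}_L(f)+3\gamma$.*

The proof is in Appendix A.5.

### 4.2 From the Forest to One Tree (Algorithm 2)

Merging the whole forest could take $L^B$ leaves. We instead cut the first covariate into thin slices and merge only $k$ trees in each slice. They are selected by a form of two-point sampling (Chor and Goldreich, 1989), with the position of $x_1$ inside its grid interval in the role of the random seed.

> **Algorithm 2: Stable tree**
>
> **Data:** A forest $\lambda$ of at most $B$ trees in $H$, an integer $k\ge1$, and the smallest prime $P>4kB/\gamma$.
>
> **Result:** A tree $T_\lambda$.
>
> 1. Using a fixed order on $H$, divide $[0,1)$ into consecutive half-open intervals of lengths $\lambda(h)$. Let $h_\lambda[u]$ be the tree whose interval contains $\{u\}$.
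> 2. Write $P\{qx_1\}=V+U$ with $V\in\{0,\dots,P-1\}$ and $U\in[0,1)$. Put $u_i=U+iV/P$ for $i=1,\dots,k$.
> 3. Label $x_1$ by $\lfloor qx_1\rfloor$, $V$, and the $k$ pairs $(\lfloor u_i\rfloor,h_\lambda[u_i])$. Split on $x_1$ into slices of constant label.
> 4. In each slice, graft its $k$ trees to obtain $T_\lambda(x)=k^{-1}\sum_{i=1}^kh_\lambda[u_i](x)$.

We write $T_f$ and $\hat T_n$ for the trees obtained from $z_f$ and $\hat z$.

**Theorem 4.3 (Uniform tree convergence).** *Let $L\ge2$, $k\ge1$, $\gamma\in(0,1/2]$ and $D=(kL/\gamma)^C$. The trees $T_f$ and $\hat T_n$ can be constructed with at most $DL^k$ leaves so that, for all teachers $f,f'$ and all $n$,*

$$
\|f-T_f\|^2\le\Big(1+\frac1k\Big)\operatorname{opt}_L(f)+\gamma, \tag{6}
$$

$$
\mathbb E\,d(\hat T_n,T_f)\le D\sqrt{\frac{\log(2p)}n},\qquad d(T_f,T_{f'})\le D\|f-f'\|_1. \tag{7}
$$

*There are two variants.*

*(a) For any $S\ge L$, the statement holds with $D=(L/\gamma)^C$, at most $DS$ leaves, and the factor $1+\kappa(L,S)$ in (6).*

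*(b) With greedy search, it holds with $D=(kL\log(2p)/\gamma)^C$ and with $\operatorname{opt}_L(f)$ replaced by the largest squared error of a greedy $\gamma$-run. Given the table, $\hat T_n$ is computed in time polynomial in $n$, $p$, $1/\gamma$ and $L^k$.*

The proof is in Appendix A.6. Variant (a) matches the factor in Theorem 3.4, at the cost of the factor $D$ in size.

## 5 Case Studies

### 5.1 A Student as Small as the Benchmark

Let $L$ be even, $S=L$ and $p\ge2$. Theorem 3.4 with $m=2$ gives $\kappa(L,L)\ge1/2$. No uniformly stable method with $L$ leaves can therefore guarantee, even in the limit of infinite pseudo data, an error ratio below $3/2$ against the best tree of the same size. With $L^2$ leaves and $p\ge3$, the ratio is still at least $7/6$.

### 5.2 A Frozen Random Seed

Fixing the query points and the seed makes repeated runs identical. By the last sentence of Lemma 3.2, this does not help if the explanation must also survive small changes of the teacher. In the range of Theorem 3.5, a deterministic rule whose worst-case regret is below $c/K$ must be discontinuous at some teacher.

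### 5.3 Smooth Teachers

The opposing teacher has structure at least as fine as the student's. If the student can resolve the teacher along one covariate, the price falls to a polynomial.

**Proposition 5.1.** *If $f$ is $\Lambda$-Lipschitz in $x_1$, the tree of Theorem 4.3 with $k=1$ satisfies*
$$\|f-T_f\|^2\le\operatorname{opt}_L(f)+(1+\Lambda)\gamma .$$

The proof is in Appendix A.8.

## 6 Conclusion

Unlimited pseudo data do not make a distilled tree simple, stable and accurate for every teacher. The three requirements are linked by the rate $\log L/\log S$. At that price, split oscillation can be removed entirely, and the pseudo sample size can be fixed before the teacher is seen.

The lower bounds are worst-case statements, and the hard teacher depends on the distiller. They are compatible with convergence at any fixed teacher that has unique optimal splits. We have treated squared error under uniform continuous covariates. The exhaustive construction is not computationally efficient, and we have not optimized the polynomial overheads, which are large. For even $L$ and integer $K\le p/2$, the constant $K\kappa(L,L^K)$ lies between $1/4$ and $1$. Its exact value remains open.

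## A Proofs

### A.1 Proof of Lemma 3.2

*Step 1: reduction to predictions.* Given a teacher $F$ and an output $T$, put $T^*=T$ if $d=d_{\rm pred}$. If $d=d_{\rm str}$, let $T^*$ have the leaves of $T$, with the leaf means of $F$ as values. In both cases,

$$
\|F-T^*\|\le\|F-T\|,\qquad \|T^*-T'^*\|_1\le6\,d(T,T'). \tag{8}
$$

Only the second inequality for $d_{\rm str}$ needs an argument. Take an optimal matching and a matched pair with $\mu(A\cap A')>0$. The means of $F$ over $A$ and over $A\cap A'$ differ by at most $2\mu(A\setminus A')/\mu(A)$, and likewise for $A'$. Thus

$$\int_{A\cap A'}|T^*-T'^*|\,d\mu\le2\mu(A\setminus A')+2\mu(A'\setminus A).$$

These terms sum to at most $4d_{\rm str}$. The rest of the cube contributes at most $2d_{\rm str}$.

*Step 2: a family of teachers.* In this proof, $q$ and $N$ are positive integers to be chosen later. Let $\mathcal G$ be the set of $[-1,1]$-valued functions that are constant on the grid cubes of side $1/q$. It is compact, convex and finite-dimensional. Let $\Pi$ denote averaging over these cubes. For $f\in\mathcal G$, define

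$$
F_f(x)=-1+\frac2N\Big\lfloor\frac{N(f(x)+1)}2+\{qx_1\}\Big\rfloor .
$$

This is a piecewise constant teacher, and it is binary when $N=1$. Since $\int_0^1\lfloor y+t\rfloor\,dt=y$,

$$
\Pi F_f=f,\qquad |F_f-f|\le2/N,\qquad \mu(F_f\ne F_{f'})\le N\|f-f'\|_\infty .
$$

*Step 3: the fixed point.* Define $\Gamma:\mathcal G\to\mathcal G$ by

$$\Gamma(f)=\Pi\big(g-\mathbb E\,\psi(T^*)\big),$$

where $T$ is the output on $F_f$. We claim that $\Gamma$ is continuous.

Let $f_j\to f$, and run the distiller on $F_f$ and $F_{f_j}$ with the same internal randomness. The outputs coincide unless the run on $F_f$ queries the set $A_j=\{F_f\ne F_{f_j}\}$. For every $n$, this event has probability at most

$$
\Pr(\text{more than }n\text{ queries})+\sum_{i\le n}\Pr(\text{query }i\text{ is made and lies in }A_j).
$$

Since $\mu(A_j)\to0$, the sum tends to zero by the absolute continuity in Definition 2.1(b). The first term tends to zero as $n\to\infty$. For a fixed output, $T^*$ depends continuously on the teacher in $L^1$. Bounded convergence now proves the claim. For a continuous deterministic rule, the claim follows directly from (8).

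By Brouwer's theorem, $\Gamma$ has a fixed point $f$. Put $F=F_f$ and $u=\mathbb E\,\psi(T^*)$. Then

$$\Pi F=\Pi(g-u),\qquad |g-u|\le1,\qquad \|u\|\le b .$$

*Step 4: comparison of errors.* A tree $R\in\mathcal T_S$ agrees with $\Pi R$ outside at most $S$ slabs of width $1/q$. Therefore

$$|\langle F-(g-u),R\rangle|=|\langle F-(g-u),R-\Pi R\rangle|\le4S/q .$$

Put $c_0=\|F\|^2-\|g-u\|^2+\|u\|^2$. Expanding the square gives

$$
\Big|\,\|F-R\|^2-c_0-\|R-g\|^2-2\langle u,R-g\rangle\Big|\le8S/q. \tag{9}
$$

Averaging (9) over the trees of the forest gives

$$\operatorname{opt}_L(F)\le c_0+v+8S/q. \tag{10}$$

For independent runs $T,T'$, inequality (8) and $|\psi|\le1$ give

$$
\mathbb E\langle u,T^*-g\rangle=\mathbb E\langle\psi(T'^*),T^*-g\rangle\ge\mathbb E\langle\psi(T'^*),T'^*-g\rangle-6\Delta(F).
$$

Applying (9) with $R=T^*$ and using the hypothesis on $\psi$,

$$\mathbb E\|F-T\|^2\ge c_0+a-12\Delta(F)-8S/q .$$

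Subtracting (10) proves (1) for $q\ge16S/\eta$ and any $N$, including $N=1$. Finally,

$$\|F\|^2=\|\Pi F\|^2+\|F-\Pi F\|^2\le\|g-u\|^2+4/N^2 .$$

Hence $c_0\le b^2+4/N^2$, and (10) gives (2) when $N^2\ge8/\eta$. □

### A.2 Proof of Lemma 3.3

Let $s(y)=(-1)^{\lfloor Ly\rfloor}$, and let $I\subset[0,1)$ be an interval of length $e^{-t}$. Since $L$ is even, $|\int_Is|\le\min(e^{-t},1/L,1-e^{-t})$. We claim that the mean $\bar s_I$ of $s$ over $I$ satisfies

$$\bar s_I^{\,2}\le t/\log L. \tag{11}$$

This is clear for $t\ge\log L$. Put $t_1=\log(L/(L-1))$. The left side of (11) is at most $(e^t-1)^2$ on $[0,t_1]$ and at most $e^{2t}/L^2$ on $[t_1,\log L]$. Both bounds are convex in $t$, so it suffices to compare them with $t/\log L$ at the endpoints. Equality holds at $0$ and at $\log L$. At $t_1$ we need $(L-1)^{-2}\le t_1/\log L$. This is an equality for $L=2$. For $L\ge4$ it follows from $t_1\ge1/L$ and $\log L\le L-2$.

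The coordinates are independent within a leaf $A$. By (11),

$$\operatorname{Var}(Z\mid A)\ge m-\frac{\log(1/\mu(A))}{\log L}.$$

Let $Y$ be $Z$ minus its leaf means. Since $\sum_A\mu(A)\log(1/\mu(A))\le\log S$,

$$\|Z-R\|^2\ge\|Y\|^2\ge m-K .$$

Within a leaf, $Y$ is a sum of $m$ independent centered sign variables. Each has variance at most 1 and fourth moment at most $4/3$, so $\|Y\|_4^4\le3m^2$. If $m\ge2K$, Hölder's inequality gives

$$
\|Y\|_1\ge\frac{\|Y\|^3}{\|Y\|_4^2}\ge\frac{(m/2)^{3/2}}{\sqrt3\,m}\ge\frac{\sqrt m}5 .
$$

Since $Y$ also equals $Z-R$ minus its leaf means, $\|Y\|_1\le2\|Z-R\|_1$. □

### A.3 Proof of Theorem 3.4

*Part 2.* The average of $\lfloor K\rfloor$ independent draws from a forest lies in $\mathcal T_S$ and has expected squared distance $v/\lfloor K\rfloor$ from $g$. This is Maurey's argument (Pisier, 1981), and it proves the upper bound.

For the lower bound, give equal weights to the $m$ trees $(-1)^{\lfloor Lx_j\rfloor}$. Then $g=Z/m$ and $v=1-1/m$, so Lemma 3.3 gives the stated ratio. For $m=\lceil2K\rceil$, we have $m-K\ge m/2$ and $m-1\le2K$, so the ratio is at least $1/(4K)$.

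*Part 1.* Choose a forest for which $\rho=\inf_{T\in\mathcal T_S}\|g-T\|$ satisfies $\theta:=\rho^2/v>\alpha-1$. By part 2, $\theta\le1$. Multiply all its leaf values by $\sigma=\theta/3$, and let $g,v,\rho$ refer to the rescaled forest. The ratio $\theta$ is unchanged, because clipping a tree to an interval containing the range of $g$ does not increase its distance from $g$.

Let $W(T)$ be $T$ clipped to $[-\sigma,\sigma]$, minus $g$. Then

$$\|W\|\ge\rho,\qquad |W|\le2\sigma,\qquad \langle W,T-g\rangle\ge\|W\|^2 .$$

Set $b=v/\rho$ and $\psi=bW/\|W\|$. This map is continuous, and $|g|+|\psi|\le\sigma+2\sigma/\theta\le1$. Lemma 3.2 applies with $a=2b\rho+\rho^2=2v+\rho^2$. It gives a teacher with

$$
\mathbb E\|F-T\|^2+12\Delta(F)-\operatorname{opt}_L(F)\ge v+\rho^2-\eta,\qquad \operatorname{opt}_L(F)\le\frac{v+\rho^2}\theta+\eta .
$$

Consequently,

$$
\mathbb E\|F-T\|^2+12\Delta(F)-\alpha\operatorname{opt}_L(F)\ge(v+\rho^2)\Big(1-\frac{\alpha-1}\theta\Big)-2\eta .
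$$

For small $\eta$ the right side is positive, and it does not depend on the distiller. □

### A.4 Proof of Lemma 4.1

*Step 1: weights are Lipschitz.* Let $e_h$ be the unit vector of $h$ in $\mathbb R^H$. Let $\epsilon=\|z-z'\|_\infty$, so that corresponding scores differ by at most $2\epsilon$. If run $r$ makes the same choices under $z$ and $z'$, each margin changes by at most $4\epsilon$. Otherwise, at the first differing choice, the leads of the two winners sum to at most $4\epsilon$, so $w_r+w_r'\le4\epsilon$. In both cases,

$$\|w_re_{h_r}-w'_re_{h'_r}\|_1\le4\epsilon. \tag{12}$$

*Step 2: one run at one input.* Put $\beta=(2/\gamma)\log(4L|H|)$ and $\delta=1/(4L\beta)\le\gamma/2$. Draw the table entries independently from the exponential distribution with rate $\beta$. Fix $z$ and a step, and condition on the earlier steps.

Given the other perturbations, a candidate wins when its perturbation $\xi$ exceeds some level $y$. It leads by at least $\delta$ when $\xi\ge y+\delta$, and $\Pr(\xi\ge y+\delta)\ge e^{-\beta\delta}\Pr(\xi>y)$. Summing over candidates, the lead is below $\delta$ with probability at most $\beta\delta=1/(4L)$.

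The second term of the margin is below $\delta$ only if some perturbation exceeds $\gamma/2$. This has probability at most $|H|e^{-\beta\gamma/2}=1/(4L)$. There are at most $L$ steps, so

$$\Pr(w_r(z)\ge\delta)\ge1/2. \tag{13}$$

*Step 3: a finite net.* Put $\zeta=\delta/8$. Start with the residual $\phi=f$. While some $h\in H$ has $\langle\phi,h\rangle>\zeta$, replace $\phi$ by $\phi-\zeta h$. Each replacement decreases $\|\phi\|^2$ by more than $\zeta^2$, so there are at most $\zeta^{-2}$ replacements. The set $H$ contains zero and is closed under negation. Hence every $z_f$ is within $\zeta$ in supremum norm of a point in a fixed set $\mathcal N$ with $|\mathcal N|\le|H|^{1/\zeta^2}$.

*Step 4: one table for all teachers.* Take $M=\lceil2\zeta^{-2}\log_2|H|\rceil$. By (13) and a union bound, with probability at least $1-|H|^{-1/\zeta^2}$ every point of $\mathcal N$ has a run of weight at least $\delta$. Fix such a table. By (12), $\sum_rw_r(z_f)\ge\delta/2$ for every teacher.

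Nonzero nonnegative vectors satisfy

$$\Big\|\frac y{\|y\|_1}-\frac{y'}{\|y'\|_1}\Big\|_1\le\frac{2\|y-y'\|_1}{\|y\|_1}.$$

If $y'=0$, the right side is 2, which covers the default output. Together with (12), this proves (5) with $B=\lceil16M/\delta\rceil$. This number is at least $M$ and at most $(L\log(2p)/\gamma)^C$. Finally, a run with positive weight at $z_f$ is a $\gamma$-run, by the second term of the margin. □

### A.5 Proof of Lemma 4.2

Let $h^{j,i}\in H$ be obtained from $h$ by fixing $x_j=i/q$ and deleting the splits on $x_j$. Define

$$
I_j(z)=\max_{h\in H}\Big(z(h)-\frac1q\sum_{i=0}^{q-1}z(h^{j,i})\Big).
$$

Then $I_j\ge0$ and $|I_j(z)-I_j(z')|\le2\|z-z'\|_\infty$. Also, $I_j(z_f)=\max_h\langle f,h-\mathbb E_jh\rangle$, where $\mathbb E_j$ integrates out $x_j$.

Write $f=\sum_Af_A$ for the orthogonal ANOVA decomposition, indexed by sets of covariates. The function $h-\mathbb E_jh$ has norm at most 1, and its only components have $j\in A$ and $|A|<L$. By the Cauchy–Schwarz inequality,

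$$
\sum_jI_j(z_f)^2\le\sum_j\ \sum_{A\ni j,\ |A|<L}\|f_A\|^2\le L. \tag{14}
$$

Put $\tau_0=\gamma/(4L)$, $p_0=\lceil4L/\tau_0^2\rceil$ and $J_\tau(z)=\{j:I_j(z)>\tau\}$. For each set $J$ of at most $p_0$ covariates, let $H_J$ consist of the trees of $H$ that split only on $J$. The proof of Lemma 4.1 applies to exhaustive search over $H_J$. It gives a map $\lambda^J$ with constant $B_0\le(L\log(2p_0)/\gamma)^C$. Define

$$
\lambda(z)=\frac1{\tau_0}\int_{\tau_0}^{2\tau_0}\lambda^{J_\tau(z)}(z)\,d\tau
$$

if $|J_{\tau_0}(z)|\le p_0$, and return the zero tree otherwise. By (14), the first case holds at every $z_f$. The sets $J_\tau(z)$ are nested, so the forest has at most $(p_0+1)B_0$ trees.

*Accuracy.* At $z_f$, the average of $\ell(h^{j,i})$ over $i$ is at most $\ell(h)+2I_j(z_f)$. Thus a covariate outside $J_\tau(z_f)$ can be removed from any tree of $H$ at a cost of at most $4\tau_0$. A tree uses fewer than $L$ covariates, so the best error in $H_{J_\tau}$ exceeds the best error in $H$ by at most $\gamma$. Adding the search tolerance and (4) gives $\operatorname{opt}_L(f)+3\gamma$.

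*Continuity.* Let $\epsilon=\|z-z_f\|_\infty\le\tau_0/4$. Every $j\in J_{\tau_0}(z)\cup J_{\tau_0}(z_f)$ has $I_j(z_f)>\tau_0/2$, and by (14) there are at most $p_0$ such indices. The default output is therefore not used. Moreover, $J_\tau(z)\ne J_\tau(z_f)$ only for $\tau$ in a set of length at most $2p_0\epsilon$. Hence

$$\|\lambda(z)-\lambda(z_f)\|_1\le(B_0+4p_0/\tau_0)\,\epsilon .$$

For $\epsilon>\tau_0/4$ the right side exceeds 2, so the inequality still holds. All the constants are at most $(L/\gamma)^C$. □

### A.6 Proof of Theorem 4.3

Apply Algorithm 2 to the forest of Lemma 4.2. By Bertrand's postulate, $P=O(kB/\gamma)$.

*Size.* Fix $\lfloor qx_1\rfloor$ and $V$. As $U$ increases, each pair $(\lfloor u_i\rfloor,h_\lambda[u_i])$ is lexicographically nondecreasing and changes at most $B$ times. Each label therefore occupies a single interval. There are at most $qP(kB+1)$ slices, each with at most $L^k$ leaves.

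*Accuracy.* Let $g$ and $v$ be the mean and variance of $\lambda=\lambda(z_f)$. Put

$$\bar e=\sum_h\lambda(h)\|f-h\|^2=\|f-g\|^2+v .$$

Under $\mu$, the variables $U$ and $V$ are uniform, independent of each other, and independent of the grid cube containing $x$. All trees of $H$ are constant on grid cubes. Hence

$$
\|T_\lambda-g\|^2=\mathbb E_{U,V}\Big\|\frac1k\sum_{i=1}^k\big(h_\lambda[u_i]-g\big)\Big\|^2 .
$$

Each $\{u_i\}$ is uniform and independent of $V$, so the diagonal terms contribute $v/k$.

Let $j\ne i$. Since $P>k$ is prime, conditionally on $\{u_i\}$ the point $\{u_j\}$ is uniform on $P$ equally spaced points of the circle. The proportion of these points in an interval differs from its length by at most $1/P$. The conditional mean of $h_\lambda[u_j]$ is thus within $B/P$ of $g$ in norm, and each cross term has expectation at most $2B/P$. Consequently,

$$\|T_\lambda-g\|^2\le\frac vk+\frac{2B}P\le\frac vk+\frac\gamma{2k}. \tag{15}$$

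It follows that

$$
\|f-T_\lambda\|^2\le\Big(1+\frac1k\Big)\|f-g\|^2+(1+k)\|T_\lambda-g\|^2\le\Big(1+\frac1k\Big)\bar e+\gamma. \tag{16}
$$

Since $\bar e\le\operatorname{opt}_L(f)+3\gamma$, running the construction with $\gamma/7$ gives (6).

*Stability.* Let $\lambda,\lambda'$ each have at most $B$ trees. Their cumulative weights differ by at most $\|\lambda-\lambda'\|_1/2$ at each of the at most $2B$ trees in the two supports. So $h_\lambda[u]\ne h_{\lambda'}[u]$ on a subset of $[0,1)$ of length at most $B\|\lambda-\lambda'\|_1$.

Outside a set of measure $kB\|\lambda-\lambda'\|_1$, a point therefore receives the same label and the same grafted subtree under both forests. Match the leaves that have the same label and the same position in that subtree. For either distance,

$$d(T_\lambda,T_{\lambda'})\le2kB\|\lambda-\lambda'\|_1 .$$

By (5), $d(T_{\lambda(z)},T_f)\le2kB^2\|z-z_f\|_\infty$ for every $z$. Now (7) follows from $\|z_f-z_{f'}\|_\infty\le\|f-f'\|_1$ and the maximal inequality for bounded averages,

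$$\mathbb E\|\hat z-z_f\|_\infty\le\sqrt{2\log(2|H|)/n}.$$

*Variant (a).* Let $s$ be constant on grid cubes and let $R\in\mathcal T_S$. For $y\in[0,1)^p$, the function $R_y(x)=R((\lfloor qx\rfloor+y)/q)$ is a tree in $\mathcal T_S$ with grid thresholds. The average of $\|s-R_y\|^2$ over $y$ equals $\|s-R\|^2$. So $s$ has a closest tree in $\mathcal T_S$ whose thresholds lie on the grid. Fix one such tree for each $s$.

Take $k=\lceil\gamma^{-2}\rceil$. In each slice, replace the average $s$ of its $k$ trees by this closest tree, and call the result $\tilde T$. Each slice now has at most $S$ leaves. Its subtree still depends only on its label, so the stability proof is unchanged.

Write $\kappa=\kappa(L,S)$. The squared distance from $s$ to its replacement is at most $\kappa$ times the variance of the $k$ trees. That variance is at most $k^{-1}\sum_i\|h_\lambda[u_i]-g\|^2$, whose mean over $(U,V)$ is $v$. Hence $\|\tilde T-T_\lambda\|^2\le\kappa v$. By (15), $v\le1$ and the Cauchy–Schwarz inequality,

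$$
\|f-\tilde T\|\le\|f-g\|+\sqrt{\kappa v}+\sqrt2\,\gamma\le\sqrt{(1+\kappa)\bar e}+\sqrt2\,\gamma .
$$

Since $\kappa\le1$ and $\bar e\le4$, squaring gives

$$\|f-\tilde T\|^2\le(1+\kappa)\bar e+9\gamma\le(1+\kappa)\operatorname{opt}_L(f)+15\gamma .$$

Run the construction with $\gamma/15$.

*Variant (b).* Use Lemma 4.1 with greedy search. Then $\bar e$ is at most the largest error of a $\gamma$-run, and (16) applies. Each list has at most $Lpq(2q+1)^2$ candidates. The table therefore has polynomial size, and only polynomially many coordinates of $\hat z$ are evaluated. The slices and their subtrees can be written down in time polynomial in $DL^k$. □

### A.7 Proof of Theorem 3.5

*Lower bound.* Let $L_0$ be the largest even integer not exceeding $L$. Then $\log S/\log L_0\le2K$. Put $m=\lceil4K\rceil$, so that $m\le p$ and $m\le5K$. Put $\sigma=1/(20\sqrt m)$, and give equal weights to the trees $\sigma(-1)^{\lfloor L_0x_j\rfloor}$, $j\le m$. This forest has $v\le1/(400m)$. By Lemma 3.3, applied with $L_0$, every $T\in\mathcal T_S$ satisfies

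$$\|T-g\|_1\ge\frac\sigma m\cdot\frac{\sqrt m}{10}=\frac1{200m}.$$

For $\eta>0$, let $\psi(T)$ be $(T-g)/(2\eta)$ clipped to $[-1/2,1/2]$. This map is continuous, $|g|+|\psi|\le1$, and $2\langle\psi(T),T-g\rangle\ge\|T-g\|_1-\eta$. For every distiller, Lemma 3.2 gives a binary teacher with

$$
12\big(\operatorname{Reg}(F)+\Delta(F)\big)\ge\frac1{400m}-2\eta\ge\frac1{2000K}-2\eta .
$$

Letting $\eta\to0$ proves the lower bound in (3).

*Upper bound.* Apply Theorem 4.3 with $\gamma=1/(2k)$. Since $2k^2L\le L^{4k}$, the trees have at most $L^{C_1k}$ leaves for an absolute constant $C_1$. If $K<C_1$, the zero tree has no instability and has regret at most $1\le C_1/K$.

Otherwise, take $k=\lfloor K/C_1\rfloor\ge K/(2C_1)$, so that $\hat T_n\in\mathcal T_S$. We have $\|f-\hat T_n\|^2\le\|f-T_f\|^2+4\|\hat T_n-T_f\|_1$. By (6), (7) and the triangle inequality, every teacher satisfies

$$
\operatorname{Reg}(f)\le\frac{3C_1}K+4D\sqrt{\frac{\log(2p)}n},\qquad \Delta(f)\le2D\sqrt{\frac{\log(2p)}n}.
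$$

The sequence is uniformly stable, and letting $n\to\infty$ completes the proof. □

### A.8 Proof of Proposition 5.1

Use the notation of Appendix A.6, with the construction run at tolerance $\gamma/7$. Let $\bar f$ be the average of $f$ over $x_1$ within each grid interval, so that $\|f-\bar f\|\le\Lambda/q$. Given $(\lfloor qx_1\rfloor,x_2,\dots,x_p)$, the conditional mean of $T_f$ is $g$. Hence $\langle\bar f-g,T_f-g\rangle=0$. For $k=1$ we also have $\|T_f-g\|^2=v\le1$. Therefore

$$
\|f-T_f\|^2=\bar e-2\langle f-\bar f,T_f-g\rangle\le\operatorname{opt}_L(f)+\frac{3\gamma}7+\frac{2\Lambda}q .
$$

Since $2/q\le\gamma$, the result follows. □
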